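# Online Location Trace Privacy with Finite Memory: Converging Bounds and the Sharp Memory Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user moves according to a Markov chain on $N$ locations and releases a distorted location at each of $T$ timestamps. She wants to minimize the mutual information between the two traces under a distortion budget for each timestamp. Zhang, Li, Tandon and Li bounded this leakage under a Markov restriction on the mechanism, and their bounds can differ by order $T$. We bound the optimum over all online mechanisms to within $\varepsilon T$ by a convex program of size linear in $T$, whose solution is a finite-state mechanism meeting every budget. Suppose that the chain is irreducible with positive diagonal, the release alphabet is finite, and the budgets exceed the minimum distortion by a fixed margin. Then $O(\varepsilon^{-(N-2)/2})$ states suffice for $N\ge3$, and $O(\log(1/\varepsilon))$ for $N=2$. For every $N\ge3$, the exponent $(N-2)/2$ is optimal in the worst case among mechanisms whose state is either disclosed or determined by the two traces. The state sets attaining it are defined through value functions. An explicit choice with $O(\varepsilon^{-(N-1)/2})$ states works for every chain and every feasible budget.**

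***Index Terms*—Location trace privacy, mutual information, nonanticipative rate-distortion function, finite-state mechanisms.**

## I. Introduction

A location-based service receives a stream of reports from each user. Successive locations are correlated, so a location privacy protection mechanism (LPPM) should take into account what it has already revealed. An optimal LPPM may depend on its whole release history, and its description can grow exponentially with the trace length. This paper asks how much of that history must be kept.

### A. Related work

Zhang et al. [1] measure privacy by the mutual information between the true and released traces. Their Theorem 1 gives computable upper and lower bounds when each release depends only on the last two true locations and the last release. The bounds have no accuracy parameter.

The unrestricted problem is the nonanticipative rate-distortion problem [2]. Erdemir et al. [3] recast it as a decision process on beliefs and treat it by reinforcement learning. Tanaka et al. [4] obtain upper bounds from finite windows of releases and compute stationary points of a nonconvex program. He et al. [5], [6] use belief discretization and rollout. To our knowledge, none of these works bounds the distance to the unrestricted optimum in terms of memory.

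We use the description of optimal policies developed for dynamic rational inattention [7], [8], in particular the posterior-based Bellman equation of Miao and Xing [8]. Finite-memory approximations have been studied for partially observed control [9], [10], zero-delay coding [11] and prediction [12]. Our convex program is close in spirit to the graph-based programs for feedback capacity [13]. Covering the probability simplex in divergence, for which the exponent is $(N-1)/2$, is studied by Tang [14].

### B. Contributions

- We remove the Markov restriction from [1, Theorem 1] and make the gap between the bounds an arbitrarily small multiple of $T$.
- For irreducible chains with positive diagonal and budgets with a fixed margin, we show that optimal beliefs lie on hypersurfaces and their images under the chain. This lowers the covering exponent to $(N-2)/2$.
- We prove that this exponent is sharp for disclosed or trace-determined states, even if the mechanism can read all past true locations for free. In particular, the Markov restriction can cost order $T$.

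Sections II and III give the problem and preliminaries. Section IV states the main results, Section V gives an explicit algorithm, and Section VI concludes. The proofs are in the Appendix.

## II. Problem Statement

### A. Location Trace Model

The trace $\boldsymbol L=(L_1,\dots,L_T)$ is a Markov chain on a set $\mathcal X$ of $N\ge2$ locations, with initial law $p_1$ and transition matrix $M$. Releases lie in a finite set $\mathcal U$, and $d:\mathcal X\times\mathcal U\to[0,\infty)$ is the distortion. We write $L^t=(L_1,\dots,L_t)$. Logarithms are natural, and $\mathrm{KL}$ is relative entropy.

### B. Online Location Release

An *online LPPM* is a sequence of kernels $q_t(u_t|l^t,u^{t-1})$.

**Definition 1.** A *$K$-state LPPM* starts from a constant $S_0$ and draws $(U_t,S_t)$ from a kernel $q_t(u_t,s_t|l^t,s_{t-1})$, where $S_t$ takes at most $K$ values. It is *simple* if the kernel depends on $l^t$ only through $l_t$. Its state is *trace-determined* if each $S_t$ is a function of $(L^t,U^t)$.

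The mechanisms of [1, Theorem 1] have the trace-determined state $S_t=U_t$.

### C. Threat Model

The provider knows the chain and the LPPM and observes $\boldsymbol U$. A trace-determined state may be kept secret, and the leakage is then $I(\boldsymbol L;\boldsymbol U)$. Any other state is treated as disclosed, and the leakage is $I(\boldsymbol L;\boldsymbol U,\boldsymbol S)$.

### D. Problem

Let $D_t^{\min}=\mathbb E\min_u d(L_t,u)$. A budget $D=(D_1,\dots,D_T)$ is *feasible* if $D_t\ge D_t^{\min}$ for all $t$. It has *margin* $\gamma$ if $D_t\ge D_t^{\min}+\gamma$ for all $t$.

**Definition 2.** The online privacy-utility tradeoff is
$$\mathcal L^*(D)=\min\{I(\boldsymbol L;\boldsymbol U):\ \mathbb E\,d(L_t,U_t)\le D_t\text{ for all }t\},$$
where the minimum is over all online LPPMs. We write $\mathcal L_K(D)$ for the infimum of the leakage of $K$-state LPPMs under the same constraints.

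The online quantity in [1] minimizes one timestamp at a time. It is the leakage of one feasible online LPPM, so it is at least $\mathcal L^*(D)$.

## III. Preliminaries

Consider an online mechanism with observed outputs $Z_t$. Let $\pi_t$ and $\mu_t$ be the laws of $L_t$ given $Z^{t-1}$ and given $Z^t$. These are the provider's *beliefs*, and $\pi_{t+1}=\mu_tM$. Causality and the chain rule give
$$I(\boldsymbol L;\boldsymbol Z)=\sum_t\mathbb E[H(\pi_t)-H(\mu_t)]+\sum_t I(L^{t-1};Z_t|L_t,Z^{t-1}).\tag{1}$$
Replacing each kernel by $P(z_t|l_t,z^{t-1})$ preserves the laws of $(L_t,Z^t)$ and makes the second sum zero.

Fix multipliers $\lambda_t\ge0$. Let $V_t(\pi)$ be the minimum of the leakage plus $\sum_{i\ge t}\lambda_i\mathbb E\,d(L_i,U_i)$ for a trace that starts at time $t$ with law $\pi$. Put $V_{T+1}=0$, $d_u=d(\cdot,u)$ and
$$J_t(\mu)=V_{t+1}(\mu M),\qquad G_t=J_t-H.$$
A *splitting* of $\pi$ is a convex combination $\pi=\sum_ur_u\mu^u$. The kernel $r_u\mu^u(x)/\pi(x)$ realizes it. Backward induction on (1) gives the Bellman equation (cf. [8])
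$$V_t(\pi)-H(\pi)=\min_{\text{splittings of }\pi}\ \sum_u r_u\big[G_t(\mu^u)+\lambda_td_u\cdot\mu^u\big].\tag{2}$$
An LPPM attaining $V_1(p_1)$ uses a minimizing splitting after every history of positive probability.

**Lemma 1.** *The functions $V_t$ and $J_t$ are concave, and $V_t-H$ and $G_t$ are convex. On each compact convex subset $\Omega$ of the open simplex, all four have Lipschitz gradients, with a constant depending only on $\Omega$. If $M$ is irreducible with positive diagonal, $G_t$ is strongly convex on $\Omega$, with a constant depending only on $M$ and $\Omega$.*

## IV. Online Privacy-Utility Tradeoff with Finite Memory

### A. Why the Markov Bounds Do Not Meet

Take a stationary binary symmetric chain with flip probability $f\in(0,\frac12)$, Hamming distortion and $D_t=f$. Releasing $U_t=L_{t-1}$ makes $I(L_t;U_t|U_{t-1},L_{t-1})$ zero for $t\ge2$. The lower bound of [1, Theorem 1] is therefore at most $\log2$.

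However, $I(L_{t+1};U^t)\le(1-2f)I(L_t;U^t)$. By (1) and Fano's inequality, $\mathcal L^*(D)\ge2fT\,[\log2-H(f,1-f)]$.

### B. Upper and Lower Bounds for All Online Mechanisms

Let $\mathcal C_1,\dots,\mathcal C_{T-1}$ be finite sets of distributions on $\mathcal X$, called *codebooks*. Let $\mathcal C_0=\{p_1\}$, and let $\mathcal C_T$ be a singleton. Take variables $w_t(s,x,u,s')\ge0$ for $s\in\mathcal C_{t-1}$ and $s'\in\mathcal C_t$, set to zero when $s(x)=0$. Omitted arguments are summed over. Define
$$\Lambda(D)=\min_w\sum_{t=1}^T\sum_{s,x,u,s'}w_t(s,x,u,s')\log\frac{w_t(s,x,u,s')}{w_t(s,u,s')\,s(x)}\tag{3}$$
subject to
$$w_1(x)=p_1(x),\qquad w_{t+1}(s',x')=\sum_{s,x,u}w_t(s,x,u,s')M(x,x'),\qquad\sum_{x,u}w_t(x,u)d(x,u)\le D_t.$$
Here $w_{t+1}(s',x')$ is the marginal of the first two arguments. The objective is a relative entropy between linear functions of $w$, so the program is convex. With $K=\max_t|\mathcal C_t|$, it has at most $TK^2N|\mathcal U|$ variables.

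Call the codebooks *$\varepsilon$-accurate* if some optimal LPPM satisfies $\min_{s\in\mathcal C_t}\mathrm{KL}(\pi_{t+1}\|s)\le\varepsilon$ almost surely for $1\le t<T$.

**Proposition 1.** *For $\varepsilon$-accurate codebooks,*
$$\Lambda(D)-\varepsilon T\le\mathcal L^*(D)\le\mathcal L_K(D)\le\Lambda(D).\tag{4}$$
*For a minimizer $w$, the kernels $w_t(u,s'|s,x)$ form a simple $K$-state LPPM that meets every budget and has $I(\boldsymbol L;\boldsymbol U,\boldsymbol S)\le\Lambda(D)$.*

**Theorem 1 (Upper and lower bounds).** *Let $M$ be irreducible with positive diagonal, and let $\gamma>0$. There is $C=C(M,d,\gamma)$ such that for every $T$, $p_1$, budget $D$ with margin $\gamma$, and $\varepsilon\in(0,1]$, the bounds (4) hold for some codebooks with*
$$K\le\begin{cases}C\,\varepsilon^{-(N-2)/2},&N\ge3,\\ C\log(2/\varepsilon),&N=2.\end{cases}$$

One dimension is saved because an informative release requires a tie between two symbols in (2), and a tie confines the posterior to a hypersurface. Between informative releases, the chain contracts this hypersurface geometrically.

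### C. The Exponent Is Sharp

**Theorem 2 (Memory lower bound).** *Let $N\ge3$, $|\mathcal U|\ge2$ and $\eta>0$. There are a stationary chain on $N$ locations with $M>0$ entrywise, a distortion $d$, and constants $\gamma,c,C>0$ with the following property. For every $T$ there is a budget $D$ with margin $\gamma$ such that*
$$\mathcal L_K(D)\ge\mathcal L^*(D)+c\,T\,K^{-\frac2{N-2}-\eta}\qquad\text{whenever }T\ge C\log(2K).$$

For $(M,d,\gamma)$ as in Theorem 1, let $K(\varepsilon)$ be the least $K$ such that $\mathcal L_K(D)\le\mathcal L^*(D)+\varepsilon T$ for all $T$, $p_1$ and $D$ with margin $\gamma$. The two theorems give the following at once.

**Corollary 1.** *For $N\ge3$ and $|\mathcal U|\ge2$,*
$$\sup_{M,d,\gamma}\ \limsup_{\varepsilon\to0}\frac{\log K(\varepsilon)}{\log(1/\varepsilon)}=\frac{N-2}2.$$
*On the instances of Theorem 2, every feasible LPPM that uses the true past and a fixed number of past releases leaks $\mathcal L^*(D)+\Omega(T)$.*

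This covers the Markov restriction of [1]. It also shows that the reduction to kernels $q_t(u_t|u_{t-1},l_t)$ stated in [5, Lemma 1] does not hold for every chain.

## V. Algorithm for Generating LPPMs

The codebooks of Theorem 1 depend on the value functions, and we claim no running time for finding them. At the cost of one more dimension, a single explicit codebook serves every instance.

**Proposition 2.** *For an integer $n\ge1$, let $\mathcal C$ consist of the distributions $s(x)\propto k_x^2$, where $k\in\{1,\dots,n\}^N$ and $\sum_x(k_x-1)^2\le n^2\le\sum_xk_x^2$. Then $|\mathcal C|\le2Nn^{N-1}$. The choice $\mathcal C_t=\mathcal C$ is $(2N/n^2)$-accurate for every chain and every feasible budget.*

**Algorithm 1.**

1. Build $\mathcal C$ with $n=\lceil\sqrt{2N/\varepsilon}\,\rceil$.
2. Solve (3) in advance and report the interval $[\Lambda(D)-\varepsilon T,\Lambda(D)]$.
3. Set $S_0=p_1$. At time $t$, draw $(U_t,S_t)$ from $w_t(\cdot,\cdot|S_{t-1},L_t)$ and release $U_t$.

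For fixed alphabets, the program has $O(T\varepsilon^{-(N-1)})$ variables.

## VI. Conclusion and Future Work

For fixed alphabets, the unrestricted online tradeoff can be bracketed to any accuracy per timestamp by a convex program of size linear in $T$. Under the hypotheses of Theorem 1, the worst-case memory exponent is $(N-2)/2$.

Theorem 2 uses a specially constructed distortion, and it does not cover states that are both secret and randomized. Whether such states, or particular distortions, allow a smaller exponent remains open.

## Appendix

### A. Proof of Lemma 1

For a fixed mechanism, mutual information is concave in the input law, and that law is linear in $\pi$. Hence $V_t$ is a minimum of concave functions, so $V_t$ and $J_t$ are concave. Next,
$$G_t(\mu)=[H(\mu M)-H(\mu)]+(V_{t+1}-H)(\mu M).$$
In a direction $\delta$ with $\sum_x\delta(x)=0$, the bracket has second derivative
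$$\sum_x\frac{\delta(x)^2}{\mu(x)}-\sum_{x'}\frac{(\delta M)(x')^2}{(\mu M)(x')}=\mathbb E\,\mathrm{Var}\Big(\frac{\delta(X)}{\mu(X)}\,\Big|\,X'\Big)\ge0,\tag{5}$$
where $X\sim\mu$ and $X'\sim M(X,\cdot)$.

Thus $G_t$ is convex if $V_{t+1}-H$ is. The objective in (2) is then jointly convex in the vectors $r_u\mu^u$, so $V_t-H$ is convex. The induction starts from $V_{T+1}-H=-H$.

The distributional Hessians of $G_t$ and $V_t-H$ therefore lie between $0$ and the Hessian of $-H$. This gives the Lipschitz gradients.

Suppose that $M$ has positive diagonal and that (5) vanishes. Then $\delta/\mu$ takes equal values at $x$ and $x'$ whenever $M(x,x')>0$. Irreducibility makes it constant, so $\delta=0$. Compactness now gives strong convexity on $\Omega$. ∎

### B. Proof of Proposition 1

Let $w$ be feasible, run the stated kernels, and put $Z_t=(U_t,S_t)$. By induction, $w_t$ is the law of $(S_{t-1},L_t,U_t,S_t)$, so the budgets hold. Moreover,
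$$I(\boldsymbol L;\boldsymbol Z)=\sum_t[H(Z_t|Z^{t-1})-H(Z_t|L_t,S_{t-1})]\le\sum_tI(L_t;Z_t|S_{t-1}).$$
The $t$th term of (3) equals $I(L_t;Z_t|S_{t-1})+\mathbb E\,\mathrm{KL}(P_{L_t|S_{t-1}}\|S_{t-1})$. This proves the upper bounds.

For the lower bound, take the optimal LPPM in the definition of accuracy. Let $S_t$ be a codeword closest to $\pi_{t+1}$, which is a function of $U^t$. The laws of $(S_{t-1},L_t,U_t,S_t)$ are feasible for (3), and the $t$th term is
$$-\mathbb E\log S_{t-1}(L_t)-H(L_t|S_{t-1},U_t,S_t)\le H(L_t|U^{t-1})+\varepsilon-H(L_t|U^t).$$
Summing and using (1) gives $\Lambda(D)\le\mathcal L^*(D)+\varepsilon T$. ∎

### C. Proof of Theorem 1

In this proof, positive constants $c,C$ depend only on $M,d,\gamma$ and may change from line to line. Fix an optimal LPPM.

*1) The multipliers are bounded.* The causal laws $P(\boldsymbol u|\boldsymbol l)$ form a polytope on which leakage is convex and distortion is linear. By Slater's condition, there are $\lambda_t\ge0$ such that our LPPM attains $V_1(p_1)$ and
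$$\mathcal L^*(D')\ge\mathcal L^*(D)+\sum_t\lambda_t(D_t-D'_t)\quad\text{for every feasible }D'.$$
Run the LPPM internally, but at one time $t$ release a minimizer of $d(L_t,\cdot)$ instead of $U_t$. The distortion at that time becomes $D_t^{\min}$. The leakage is at most $I(\boldsymbol L;\boldsymbol U,L_t)\le\mathcal L^*(D)+\log N$. Hence $\lambda_t\le\gamma^{-1}\log N$.

*2) The value functions are uniformly Lipschitz.* Given a trace with $L_t\sim\pi$, draw $L'_t\sim\pi'$ by maximal coupling. Let $L'$ move independently until it meets $L$, and copy $L$ afterwards. This can be done online. Since $M$ is primitive, the expected number of disagreements is at most $C\|\pi-\pi'\|_1$.

Feed $L'$ to a mechanism attaining $V_t(\pi')$. By data processing, it leaks no more about $L$ than about $L'$. Thus $V_t(\pi)\le V_t(\pi')+C\|\pi-\pi'\|_1$, and $J_t$ is also $C$-Lipschitz.

*3) The beliefs stay away from the boundary.* Subtracting a constant from $J_t$ does not change the minimizers in (2). After doing so, we may assume that the homogeneous extension of $J_t$ to nonnegative vectors is $C$-Lipschitz.

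Take a minimizing splitting, two symbols with $r_u,r_v>0$, and $x$ with $\mu^v(x)>0$. Moving mass at $x$ from $r_v\mu^v$ to $r_u\mu^u$ changes the objective at a rate of at most
$$\log\mu^u(x)-\log\mu^v(x)+C.$$
Optimality gives $\mu^u\ge c\mu^v$ coordinatewise. Averaging over $v$ gives $\mu^u\ge c\pi$. Hence $\mu_t\ge c\pi_t$ and $\pi_{t+1}\ge c\pi_tM$. Since $M^{N-1}>0$,
$$\pi_t(x)\ge c\quad\text{and}\quad\mu_t(x)\ge c\qquad\text{for all }x\text{ and }t\ge N.\tag{6}$$

*4) Informative posteriors lie on hypersurfaces.* Fix $t\ge N$. Let $\mathcal E$ be the space of vectors with coordinate sum zero, and let $\bar\theta$ be the orthogonal projection of $\theta\in\mathbb R^N$ on $\mathcal E$. Put
$$G^*(\theta)=\max_\mu[\theta\cdot\mu-G_t(\mu)].$$
For $\theta$ in a fixed ball, the maximizers lie in a fixed compact part of the open simplex. Indeed, moving mass between two coordinates and using step 2 bounds their ratio. By Lemma 1, the maximizer $\nu(\theta)$ is unique, $\nabla G^*=\nu$, and $\nabla G_t(\nu(\theta))=\bar\theta$. The same lemma gives, on that ball,
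$$|\nu(\theta)-\nu(\theta')|\le C|\bar\theta-\bar\theta'|,\qquad(\nu(\theta)-\nu(\theta'))\cdot(\theta-\theta')\ge c|\bar\theta-\bar\theta'|^2.\tag{7}$$

Suppose that the splitting used at time $t$ has $r_u,r_v>0$ and $\mu^u\ne\mu^v$. By stationarity in (2), the functions $G_t+\lambda_td_u$ and $G_t+\lambda_td_v$ have a common tangent plane at these two points. Put
$$\theta=\nabla G_t(\mu^u)\in\mathcal E,\qquad a=\lambda_t(d_u-d_v).$$
Both are bounded, by steps 1–3. The common tangent means that
$$\mu^u=\nu(\theta),\qquad\mu^v=\nu(\theta+a),\qquad F(\theta):=G^*(\theta+a)-G^*(\theta)=0.$$
In particular, $\bar a\ne0$. On a fixed ball of $\mathcal E$ containing all such $\theta$, (7) gives
$$|\nabla F|\le C|\bar a|,\qquad\nabla F\cdot\bar a/|\bar a|\ge c|\bar a|.$$

Apply the mean value theorem to two zeros of $F$ in this ball. The component of their difference along $\bar a$ is at most $C/c$ times the orthogonal component. The zero set is therefore a Lipschitz graph over a bounded subset of an $(N-2)$-dimensional space. Its Lipschitz constant does not depend on $|\bar a|$.

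Let $\mathcal H_t$ be the union of the images of these zero sets under $\nu$, over the pairs $(u,v)$ with $\bar a\ne0$. For every $h>0$, it is covered by $C(1+h^{-(N-2)})$ sets of diameter at most $h$. If all posteriors in the splitting coincide, they equal $\pi_t$. Otherwise each differs from another one. Hence, almost surely,
$$\mu_t=\pi_t\quad\text{or}\quad\mu_t\in\mathcal H_t.\tag{8}$$

*5) Counting.* For $t<N$, the belief $\pi_{t+1}$ has at most $|\mathcal U|^{N-1}$ values, and we put all of them in $\mathcal C_t$. For $t\ge N$, (8) shows that
$$\pi_{t+1}=\pi_NM^{t+1-N}\quad\text{or}\quad\pi_{t+1}\in\mathcal H_{t+1-j}M^j\ \text{ for some }1\le j\le t+1-N.$$
The first case again gives at most $|\mathcal U|^{N-1}$ values.

There is $\varrho\in(0,1)$ such that $M^j$ has norm at most $C\varrho^j$ on $\mathcal E$. Let $h\le1$. The $j$th set is covered by $C(1+(\varrho^j/h)^{N-2})$ sets of diameter at most $h$. All sets with $j>C\log(2/h)$ lie in one ball of diameter $h$ around the stationary law. The total is at most $Ch^{-(N-2)}$ for $N\ge3$, and at most $C\log(2/h)$ for $N=2$.

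From each covering set that contains an attained belief, choose one as a codeword. By (6), two attained beliefs in the same set satisfy
$$\mathrm{KL}(\pi\|s)\le\sum_x\frac{(\pi(x)-s(x))^2}{s(x)}\le Ch^2.$$
Take $h=c\sqrt\varepsilon$ and apply Proposition 1. ∎

### D. Proof of Theorem 2

We construct an instance whose optimal beliefs spread over almost $N-2$ dimensions. We then show that the state of any nearly optimal mechanism must locate these beliefs.

#### 1) The instance

Put $n=N-1$ and $\mathcal X=\{0^+,0^-,1,\dots,n-1\}$. Define $\sigma:\mathcal X\to\mathbb Z_n$ by $\sigma(0^\pm)=0$ and $\sigma(j)=j$. Let $p(0^\pm)=1/(2n)$ and $p(j)=1/n$.

In this section, inner products and vector norms are those of $L^2(p)$, and $\mathcal E$ is its subspace of mean-zero functions. Define
$$b=\sqrt n\,(\mathbf 1_{0^+}-\mathbf 1_{0^-}),\qquad e_j=n\mathbf 1_{\{\sigma=j\}}-1\quad(j\in\mathbb Z_n).$$
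Then $|b|=1$, $\langle b,e_j\rangle=0$, $\langle e_i,e_j\rangle=n\mathbf 1_{i=j}-1$ and $\sum_je_j=0$. The $e_j$ span a space $\mathcal E_0$ of dimension $N-2$, and $\mathcal E=\mathcal E_0\oplus\mathbb Rb$. Let $\Pi$ be the orthogonal projection on $\mathcal E_0$.

Set
$$\rho=2^{-1/n},\qquad\alpha=\frac{1+\rho}2,\qquad\beta=\frac{1-\rho}{4n^2}.$$
For a small $\kappa\in(0,\beta]$, to be fixed in terms of $N$ and $\eta$, let
$$M(x,x')=p(x')\big[1+\rho\,e_{\sigma(x)+1}(x')+\beta\,b(x)e_0(x')+\kappa\,e_0(x)b(x')\big].$$
This matrix is stochastic with stationary law $p$, and we take $p_1=p$. Also $M(x,x')\ge(1-\alpha)p(x')$. Convexity and data processing therefore give
$$\mathrm{KL}(\mu M\|\mu'M)\le\alpha\,\mathrm{KL}(\mu\|\mu').\tag{9}$$

Take $\mathcal U=\{+1,-1\}$ and $d(x,u)=|b(x)|-ub(x)$, so that $D_t^{\min}=0$. For a larger alphabet, duplicate these two symbols and let $U_t$ denote the sign of the release. By data processing, duplication does not change $\mathcal L^*$.

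We use the multipliers $\lambda_t=\lambda:=\kappa^2$. The term $|b(x)|$ contributes the same amount under every mechanism, so we omit it from the Lagrangian. Lemma 1 is unaffected.

Give the belief $p(1+\lambda y)$ the coordinate $y\in\mathcal E$. In these coordinates, $M$ acts by
$$Ay=A_0y+\kappa\langle e_0,y\rangle b,\qquad A_0e_j=\rho e_{j+1},\qquad A_0b=\beta e_0.$$
Both $A$ and $A_0$ have norm at most $\alpha$, and $A^*b=\kappa e_0$. Define
$$\tilde V_t(y)=\lambda^{-2}V_t(p(1+\lambda y)),\qquad\tilde J_t=\tilde V_{t+1}\circ A,\qquad\psi(y)=\lambda^{-2}\mathrm{KL}(p(1+\lambda y)\|p).$$
The function $g_t=\psi+\tilde J_t$ is convex by Lemma 1, and (2) becomes
$$\tilde V_t(z)+\psi(z)=\min_{\sum r_uy_u=z}\ \sum_{u=\pm}r_u[g_t(y_u)-u\langle b,y_u\rangle].\tag{10}$$

Let $B\subset\mathcal E$ be the closed ball of radius $R=2/(1-\alpha)$ about $0$. For a map on $B$, let $\|\cdot\|$ be the larger of its supremum norm and its Lipschitz constant. Constants in $O(\cdot)$ depend only on $N$. Constants $c_\kappa,C_\kappa$ may also depend on $\kappa$. Direct differentiation gives $\|\nabla\psi-\mathrm{id}\|\le C_0\kappa^2$, with $C_0=C_0(N)$.

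#### 2) The optimal mechanism

**Lemma 2.** *For small $\kappa$ and all $t\le T$, there are maps $f_{t,\pm}:B\to B$ and $m_t:B\to[-\frac12,\frac12]$ such that $y_u=f_{t,u}(y)$ and $r_u=(1+um_t(y))/2$ solve (10) at $z=Ay$. They satisfy*
$$\|f_{t,u}-(A_0+ub)\|=O(\kappa^2),\qquad\|m_t-\kappa\langle e_0,\cdot\rangle\|=O(\kappa^2),\tag{11}$$
$$|\langle b,y-y'\rangle|\le O(\kappa^2)\,|y-y'|\quad\text{for }y,y'\in f_{t,u}(B).\tag{12}$$

*Proof.* We show by backward induction that $\|\nabla\tilde J_t\|\le C_1\kappa^2$, starting from $\tilde J_T=0$. Until $C_1$ is chosen, the constants in $O(\cdot)$ do not depend on it.

Write $g_t(y)=|y|^2/2+\chi(y)$. Then $\|\nabla\chi\|\le\delta:=(C_0+C_1)\kappa^2$, and we may assume $\delta\le\kappa$. For $y_\pm=w\pm v$, put
$$\xi=\tfrac12[\nabla\chi(y_+)-\nabla\chi(y_-)],\qquad\zeta=\tfrac12\big[\chi(y_+)-\chi(y_-)-\langle\nabla\chi(y_+)+\nabla\chi(y_-),v\rangle\big].$$
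The functions $g_t\mp\langle b,\cdot\rangle$ have a common tangent plane at $y_\pm$ exactly when $v=b-\xi$ and $\langle b,w\rangle=\zeta$. Together with $Ay=w+mv$, these equations are equivalent to
$$(v,m,w)=\big(b,\ \kappa\langle e_0,y\rangle,\ A_0y\big)+\big(-\xi,\ m\langle b,\xi\rangle-\zeta,\ m\Pi\xi+\zeta b\big).\tag{13}$$

Consider the set $|v-b|\le\frac14$, $|m|\le\frac12$, $|w|\le\alpha R+\frac14$. On it, $y_\pm$ lie in the interior of $B$, and the last summand in (13) has supremum norm and Lipschitz constant $O(\delta)$. The contraction principle gives a solution. As a function of $y$, it differs from the first summand by $O(\delta)$ in $\|\cdot\|$.

By convexity, the common tangent plane lies below both functions, so this splitting is optimal. The plane also supports $\tilde V_t+\psi$ at $Ay$, where that function is differentiable. Its slope is $\sum_ur_u[\nabla g_t(y_u)-ub]$. Subtracting $\nabla\psi(Ay)$ and applying $A^*$ gives
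$$\nabla\tilde J_{t-1}(y)=A^*\sum_ur_u\nabla\tilde J_t(y_u)-\kappa\,m\,e_0+A^*\Big[\sum_ur_u\nabla\psi(y_u)-\nabla\psi(Ay)\Big].$$
In the bracket, the identity parts of $\nabla\psi$ cancel, so its norm is $O(\kappa^2)$. Also $\|m\|=O(\kappa)$, and $y_u$ is $(\alpha+O(\delta))$-Lipschitz in $y$. Therefore
$$\|\nabla\tilde J_{t-1}\|\le\alpha(1+O(\kappa))C_1\kappa^2+C_2\kappa^2,$$
with $C_2$ independent of $C_1$. Choose $C_1=2C_2/(1-\alpha)$ and then $\kappa$ small. This closes the induction and proves (11).

Finally,
$$y_+-y_-=2b-2\xi,\qquad\langle b,y_u\rangle=u+\zeta-u\langle b,\xi\rangle,$$
and $\xi,\zeta$ are $O(\kappa^2)$-Lipschitz in $(y_+,y_-)$. By the first identity, increments of $y_+$ and $y_-$ have norms within a factor of two. The second identity then gives (12). ∎

Define $Y_0=0$ and $Y_t=f_{t,U_t}(Y_{t-1})$. By Lemma 2, the Lagrangian is minimized by drawing $U_t$ from $q_t^*(\cdot|L_t,Y_{t-1})$, where
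$$q^*_t(u|x,y)=\frac{1+um_t(y)}2\cdot\frac{1+\lambda f_{t,u}(y)(x)}{1+\lambda(Ay)(x)}=\frac{1+u\kappa\langle e_0,y\rangle}2+O(\kappa^2).\tag{14}$$
The error is in the norm $\|\cdot\|$. Let $D_t$ be the distortions of this mechanism, so that its leakage is $\mathcal L^*(D)$. Since $D_t=n^{-1/2}+O(\kappa)$, the budget has margin $\gamma=1/(2\sqrt n)$.

#### 3) Nearly optimal mechanisms have nearly optimal kernels

Take any $K$-state LPPM meeting this budget. Let $Z_t$ be what the provider observes at time $t$. In both cases of the threat model, $S_t$ is a function of $(L^t,Z^t)$. Define $Y_t$ from this LPPM's releases by the same recursion as above, and put
$$\Delta=I(\boldsymbol L;\boldsymbol Z)-\mathcal L^*(D),\qquad\varepsilon_t=\mathbb E\,\mathrm{KL}\big(P_{U_t|L^t,Z^{t-1}}\,\|\,q_t^*(\cdot|L_t,Y_{t-1})\big).$$

**Lemma 3.** $\sum_t\varepsilon_t\le C_\kappa\Delta$.

*Proof.* Let $\hat\pi_t$ and $\hat\mu_t$ be the distributions with coordinates $AY_{t-1}$ and $Y_t$. Represent the tangent plane of $V_t$ at $\hat\pi_t$ as $\pi\mapsto\phi_t\cdot\pi$, with $\phi_{T+1}=0$. The tangent plane of $-H$ at $\mu$ is represented by $\log\mu$. The common tangent in Lemma 2 thus gives
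$$\phi_t+\log\hat\pi_t=\log\hat\mu_t+M\phi_{t+1}-\lambda U_tb.$$

Evaluate this at $L_t$, take expectations, and sum over $t$. The $\phi$ terms telescope because $\phi_{t+1}$ is a function of $U^t$. We obtain
$$\sum_t\mathbb E\log\frac{\hat\mu_t(L_t)}{\hat\pi_t(L_t)}=V_1(p)+\lambda\sum_t\mathbb E[U_tb(L_t)]\ge\mathcal L^*(D).$$
The inequality holds because $q^*$ attains $V_1(p)$ and our distortions do not exceed those of $q^*$.

Subtract this from (1), using the actual beliefs $\pi_t,\mu_t$. Write $I_t=I(L^{t-1};Z_t|L_t,Z^{t-1})$. Since $\pi_1=\hat\pi_1$, (9) yields
$$\begin{aligned}\Delta&\ge\sum_t\big[\mathbb E\,\mathrm{KL}(\mu_t\|\hat\mu_t)-\mathbb E\,\mathrm{KL}(\pi_t\|\hat\pi_t)+I_t\big]\\&\ge(1-\alpha)\sum_t\mathbb E\,\mathrm{KL}(\mu_t\|\hat\mu_t)+\sum_tI_t.\end{aligned}\tag{15}$$

Given $Z^{t-1}$, let $\tilde r$ be the law of $U_t$. Let $(r_u,\hat\mu^u)$ be the splitting of $\hat\pi_t$ in Lemma 2. Then
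$$(\tilde r_+-r_+)(\hat\mu^+-\hat\mu^-)=\pi_t-\hat\pi_t-\mathbb E[\mu_t-\hat\mu_t\,|\,Z^{t-1}].$$
By (11), $\|\hat\mu^+-\hat\mu^-\|_1\ge c_\kappa$. Since $r_+\in[\frac14,\frac34]$, we have $\mathrm{KL}(\tilde r\|r)\le6(\tilde r_+-r_+)^2$. Pinsker's inequality, (9) and (15) now give $\sum_t\mathbb E\,\mathrm{KL}(\tilde r\|r)\le C_\kappa\Delta$.

Finally, compare the law of $(L_t,U_t)$ given $Z^{t-1}$ with $r_u\hat\mu^u(x)=\hat\pi_t(x)q_t^*(u|x,Y_{t-1})$. The chain rule in both orders, together with convexity, gives
$$\mathbb E\,\mathrm{KL}(P_{U_t|L_t,Z^{t-1}}\|q_t^*)\le\mathbb E\,\mathrm{KL}(\tilde r\|r)+\mathbb E\,\mathrm{KL}(\mu_t\|\hat\mu_t).$$
The quantity $\varepsilon_t$ exceeds the left side by $I(L^{t-1};U_t|L_t,Z^{t-1})\le I_t$. Summing over $t$ proves the lemma. ∎

#### 4) The state locates the belief

**Lemma 4.** *For small $\kappa$ and $t\le T-N$, there is a function $\bar y_t$ such that*
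$$\mathbb E|Y_t-\bar y_t(\boldsymbol L,S_t)|^2\le C_\kappa\sum_{i=t+1}^{t+N}\varepsilon_i.$$

*Proof.* Given $\boldsymbol L$, let $Q_y$ be the law of $(U_{t+1},\dots,U_{t+N})$ under the kernels $q^*$ started from $Y_t=y$. Let $Q$ be the actual law of this block given $(\boldsymbol L,Z^t)$. It depends only on $(\boldsymbol L,S_t)$. Causality, the chain rule and convexity give
$$\mathbb E\,\mathrm{KL}(Q\|Q_{Y_t})\le\sum_{i=t+1}^{t+N}\varepsilon_i.$$

We claim that $\|Q_y-Q_{y'}\|_1\ge c_\kappa|y-y'|$ on $B$. For $0\le i\le n$, consider the conditional probability under $Q_y$ of a plus after $i$ initial pluses. It is a Lipschitz function of $Q_y$, because every entry of $Q_y$ is at least $4^{-N}$. By (11) and (14), it equals
$$\text{constant}+\tfrac\kappa2\langle e_0,A_0^iy\rangle+O(\kappa^2)$$
in the norm $\|\cdot\|$. It therefore suffices to show that $y\mapsto(\langle e_0,A_0^iy\rangle)_{i=0}^n$ is injective.

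If the entries with $i\ge1$ vanish, then $A_0y\in\mathcal E_0$ is orthogonal to every $e_j$, so $A_0y=0$. The kernel of $A_0$ is spanned by $\rho b-\beta e_{-1}$, whose inner product with $e_0$ is $\beta\ne0$. The entry with $i=0$ then forces $y=0$, proving the claim.

Let $\bar y_t$ minimize $\|Q-Q_y\|_1$ over $B$. Then $c_\kappa|Y_t-\bar y_t|\le2\|Q-Q_{Y_t}\|_1$, and Pinsker's inequality finishes the proof. ∎

#### 5) The beliefs are spread out

**Lemma 5.** *Let $0<\tau<N-2$. There is an integer $k=k(N,\tau)$ such that the following holds for small $\kappa$, with $h_j=(\rho^k/2)^j$ and $j\ge1$. From any starting time and point of $B$, at most a fraction $h_j^\tau$ of the sign sequences of length $jk$ lead into a given set of diameter at most $h_j$.*

*Proof.* List $k$ signs in reverse order as $u_0,\dots,u_{k-1}$. By (11), they take $y$ to
$$A_0^ky+u_0b+\beta\sum_{i=0}^{k-2}\rho^iu_{i+1}e_i+O(\kappa^2).$$
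Take the signs independent and uniform, extend them to an infinite sequence, and assume $\kappa^2\le\rho^k$. For every $y\in B$, the projection of the endpoint on $\mathcal E_0$ is within $O(\rho^k)$ of
$$W=\beta\sum_{i\ge0}\rho^iu_{i+1}e_i=\beta\sum_{i=0}^{n-1}\rho^iW_ie_i.$$
Because $\rho^n=\frac12$, the $W_i$ are independent and uniform on $[-2,2]$. This grouping is Wintner's device for Bernoulli convolutions [15].

The vectors $e_0,\dots,e_{n-2}$ are a basis of $\mathcal E_0$, so conditioning on $W_{n-1}$ shows that $W$ has a bounded density there. Consequently, for a set $\Gamma$ of diameter at most $\rho^k$, the fraction of words of length $k$ that take *some* point of $B$ into $\Gamma$ is at most $C_3\rho^{k(N-2)}$. Here $C_3$ depends only on $N$.

Call $f_{t,+}(B)$ and $f_{t,-}(B)$ the two *sheets* at time $t$. For $y,y'$ in one sheet, (11) and (12) give
$$|f_{t+1,u}(y)-f_{t+1,u}(y')|\ge(\rho-O(\kappa^2))|y-y'|,$$
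and the two images again share a sheet. For small $\kappa$, any $k$ steps therefore multiply distances within a sheet by at least $\rho^k/2$. For a fixed final word of length $k$, the preimage of a set of diameter at most $h_{j+1}$ thus meets each sheet in a set of diameter at most $h_j$.

Induction on $j$ bounds the fraction in the lemma by $(2C_3\rho^{k(N-2)})^j$. This is at most $h_j^\tau$ when $k$ is large. ∎

#### 6) Completion of the proof

Choose $0<\tau'<\tau<N-2$ with $2/\tau'\le2/(N-2)+\eta$. Take $k$ from Lemma 5, and put $a=(\tau-\tau')\log(1/\rho)$. Let $j$ be the least positive integer such that
$$K\le h_j^{-\tau'}\quad\text{and}\quad ajk\ge8\log2.$$
Write $h=h_j$ and $\ell=jk$. With constants depending only on $N$ and $\eta$,
$$h\ge cK^{-1/\tau'},\qquad\ell\le C\log(2K),\qquad Kh^\tau\le e^{-a\ell}.$$

For $\ell\le t\le T-N$, let $F_t$ be the event that $Y_t$ is within $h/2$ of one of the at most $K$ points $\bar y_t(\boldsymbol L,s)$. Given $(\boldsymbol L,Z^{t-\ell})$, this event is a set of sign sequences $(U_{t-\ell+1},\dots,U_t)$. By Lemma 5, its uniform measure is at most $e^{-a\ell}$.

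A binary law $(q,1-q)$ has divergence at most $(2q-1)^2$ from the uniform law, and
$$(2q-1)^2\le2(2q^*-1)^2+8(q-q^*)^2.$$
By (14), Pinsker's inequality, the chain rule and convexity, the conditional law of these $\ell$ signs has expected divergence at most $O(\kappa^2)\ell+4\sum_{i=t-\ell+1}^t\varepsilon_i$ from uniform.

The data-processing bound $P(F)\log(1/Q(F))\le\mathrm{KL}(P\|Q)+\log2$ now gives
$$\Pr(F_t)\le\frac{O(\kappa^2)}a+\frac18+\frac4{a\ell}\sum_{i=t-\ell+1}^t\varepsilon_i.$$
Fix $\kappa$ small enough for Lemmas 2–5 and for the first term to be at most $\frac18$. This choice does not depend on $K$ or $T$.

Suppose that $T\ge2(\ell+N)$. There are then $T'\ge T/2$ admissible times $t$, and
$$\sum_t\Pr(F_t)\le\frac{T'}4+\frac4a\sum_i\varepsilon_i.$$
Hence either $\sum_i\varepsilon_i\ge aT'/16$, or $\sum_t\Pr(F_t^c)\ge T/4$. In the second case, Lemma 4 gives
$$\frac{Th^2}{16}\le\sum_t\mathbb E|Y_t-\bar y_t(\boldsymbol L,S_t)|^2\le NC_\kappa\sum_i\varepsilon_i.$$
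In both cases, Lemma 3 yields
$$\Delta\ge cTh^2\ge c'TK^{-2/(N-2)-\eta}.$$
The feasible $K$-state LPPM was arbitrary, so Theorem 2 follows. ∎

### E. Proof of Proposition 2

Given $\pi$, put $k_x=\max\{1,\lceil n\sqrt{\pi(x)}\rceil\}$ and $\omega_x=k_x^2/n^2$. This vector $k$ is admissible, and $0\le\sqrt{\omega_x}-\sqrt{\pi(x)}\le1/n$.

For $r\in[0,1]$ we have $2r^2\log r-r^2+1\le2(1-r)^2$. Indeed, the left side and its derivative vanish at $1$, and its second derivative is at most $4$. Hence, for $s\propto\omega$,
$$\mathrm{KL}(\pi\|s)\le\sum_x\Big[\pi(x)\log\frac{\pi(x)}{\omega_x}-\pi(x)+\omega_x\Big]\le2\sum_x\big(\sqrt{\omega_x}-\sqrt{\pi(x)}\big)^2\le\frac{2N}{n^2}.$$

Two admissible vectors cannot differ by $j(1,\dots,1)$ with $j\ge2$. At most $Nn^{N-1}$ lines in that direction meet $\{1,\dots,n\}^N$, so $|\mathcal C|\le2Nn^{N-1}$. ∎
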